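\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{prot}{Protocol}[section]
\newtheorem{exam}{Example}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1|}
\newcommand{\full}{\mathrm{full}}
\newcommand{\fine}{\mathrm{fine}}
\newcommand{\short}{\mathrm{short}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Two-Term Asymptotics of the Capacity of Stabilizer Quantum PIR from Non-Colluding GRS-Coded Servers}
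\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum private information retrieval (QPIR) lets a user obtain one of $m$ classical files from entangled servers while hiding which one. Consider $n$ non-colluding servers that store the files with a generalized Reed--Solomon (GRS) code of rate $\rho=k/n\in(1/2,1)$. Allaix \emph{et al.} showed that the capacity tends to $2(1-\rho)$ as $m$ grows, and that this is the capacity for every $m$ of stabilizer schemes induced from strongly linear PIR. We drop linearity and find the next term. With an arbitrary initial state, arbitrary classical answers and shared randomness, the capacity of stabilizer QPIR is
\[
2(1-\rho)+2(1-\rho)(2\rho-1)\rho^{m-2}(1+o(1)),
\]
with or without server secrecy, and the $o(1)$ is exponentially small in $m$. The same expansion holds for zero-error schemes that apply arbitrary quantum channels to a stabilizer state, or to any state with flat entanglement spectra. In both classes the capacity is strictly below twice the classical capacity for every $m\ge2$. For $t$ colluding servers with $k+t\le n$ we prove an upper bound only: dimension-squared schemes induced from linear PIR exceed the rate $2(n-k-t+1)/n$ by at most an exponentially small amount.
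\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} is the task of reading one of $m$ files from $n$ servers without disclosing its index. Its capacity, the best ratio of file size to download size, was found for replicated storage by Sun and Jafar \cite{sj}. For an $[n,k]$ maximum distance separable (MDS) storage code of rate $\rho=k/n$, Banawan and Ulukus \cite{bu} showed that it equals $(1-\rho)/(1-\rho^m)$. If $t$ servers may collude, the star-product scheme \cite{fghk} has rate $1-(k+t-1)/n$, which is optimal among strongly linear schemes \cite{hflh}. For coded and colluding servers and a fixed $m$, exact results are available for particular parameters or classes of schemes \cite{sjconj,hflh,stxz,sz}.

In quantum PIR (QPIR) the queries remain classical, but the servers share entanglement and answer with quantum systems. Song and Hayashi studied its capacity for replicated storage \cite{sh1,sh2}. Allaix, Song, Holzbaur, Pllaha, Hayashi and Hollanti \cite{source} treated MDS-coded storage. They introduced stabilizer and dimension-squared schemes, bounded their rates by twice the classical capacity, and showed that those induced from strongly linear PIR have capacity $\min\{1,2(n-k-t+1)/n\}$. For $t=1$ they showed that this is also the limit of the unrestricted capacity as $m\to\infty$. Their construction was later abstracted as the $N$-sum box \cite{nsum} and extended to secure storage and unreliable servers \cite{lj}. The rates of these schemes do not depend on $m$.

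Let $t=1$. If $k\le n/2$, the capacity is $1$ for every $m$ \cite{source}. If $n/2<k<n$, the results above place the capacity of stabilizer QPIR between $2(1-\rho)$ and $2(1-\rho)/(1-\rho^m)$. They do not say how much of the classical gain from having finitely many files can be combined with superdense coding. This is the question we answer.

\subsection{Contributions}

Put $\tau=(n-k)/k$ and write rates in the form
\begin{equation}\label{eq:R}
R_m(\Gamma)=\frac{2(1-\rho)}{1-\Gamma\rho^m}.
\end{equation}
Then $\Gamma=0$ is the rate of \cite{source}, and $\Gamma=1$ is twice the classical capacity. For $t=1$, $n/2<k<n$ and generalized Reed--Solomon (GRS) storage, we show that the optimal $\Gamma$ is at most $1-\tau^2$ for every $m\ge2$ and converges to $1-\tau^2$ exponentially fast. This holds in two classes (Table~\ref{tab}). In a \emph{stabilizer} scheme the servers apply Weyl operators, while the shared state and the classical answers are arbitrary and a vanishing error is allowed. In a \emph{flat} scheme the servers apply arbitrary channels, while the shared state has flat entanglement spectra, as every stabilizer state does, and we require zero error.

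\begin{table}[t]
\centering
\caption{Optimal $\Gamma$ in \eqref{eq:R} for GRS storage, $t=1$ and $n/2<k<n$.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Class of schemes & $\Gamma$ & Ref.\\
\hline
Stabilizer, strongly linear answers & $0$ & \cite{source}\\
Stabilizer, any answers & in $[0,1]$ & \cite{source,bu}\\
Stabilizer, any answers & $1-\tau^2-o(1)$ & here\\
Flat, any channels, zero error & $1-\tau^2-o(1)$ & here\\
\hline
\end{tabular}
\end{table}

Our scheme belongs to both classes. It sends syndromes through CSS states as in \cite{source,nsum}, and it sorts the requested sums by the files they involve as in \cite{sj,bu,ztsl}. The gain comes from sums that involve no undesired file. A long syndrome makes the best use of such sums, but a CSS state pairs every long syndrome with a short one. We therefore add states that omit one server and link their inputs in a way that no single server can see. Almost all interference-free sums can then be given long syndromes, although long syndromes form a vanishing part of the download. Server secrecy costs no rate, because all servers have access to the shared randomness. The value of such randomness for classical coded storage was observed in \cite{wss}.

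The converse has two parts. The first bounds the interference from below and holds for every QPIR scheme. It uses the averaging argument behind entropic proofs of the quantum Singleton bound \cite{ghw}. The second is a recursion over the files. For stabilizer schemes it is the recursion of \cite{bu}. A flat scheme has no classical answers to which that recursion applies. We use instead the information held by one answer together with the untouched systems of the other servers, a quantity that appears in \cite[Sec.~VI]{source}, and prove a two-party inequality for it (Lemma~\ref{lem:cut}). The proof differentiates an interpolation bound at an endpoint, a method due to Hirschman \cite{hirschman} and familiar in quantum information \cite{wilde}.

For colluding servers we extend the converse of \cite[Cor.~IV.1]{source} from strongly linear to all linear answers, up to a factor exponentially close to $1$. We do not determine the second term in that case.

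\subsection{Organization}

Sections~\ref{sec:prelim} and \ref{sec:notions} fix the tools and the model, and Section~\ref{sec:main} states the results. The scheme is given in Section~\ref{sec:ach} and the upper bounds in Section~\ref{sec:conv}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, $\bar S$ is its complement, and $\bar s=[n]\setminus\{s\}$. A set used as a subscript denotes the corresponding tuple or tensor product. Entropies are in bits, and $h_2$ is the binary entropy.

\subsection{Codes and storage}

The files $X^1,\dots,X^m\in\Fq^{\beta\times k}$ are independent and uniform. Each has $L=k\beta\log q$ bits, and $X$ denotes all of them. Fix an $[n,k]$ linear MDS code $\cC$ with generator columns $g_1,\dots,g_n$. Server $s$ stores $Y_s=(Y_s^j)_{j\in[m]}$, where $Y^j_s=X^jg_s$. Each of the $\beta$ rows, or \emph{stripes}, of an encoded file is a codeword. Any $k$ of the $Y_s$ are independent and determine $X$. A vector with a known support of size at most $n-k$ is determined by its coset modulo $\cC$.

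A GRS code of dimension $h$ consists of the vectors $(\lambda_sf(\alpha_s))_s$ with $\deg f<h$, for distinct locators $\alpha_s$ and nonzero multipliers $\lambda_s$. Its dual is a GRS code with the same locators.

\subsection{Quantum information}

We use the chain rule, data processing, the bound $|H(\cA|\cR)|\le\log\dim\cA$, and the Araki--Lieb inequality $H(\cA\cR)\ge H(\cA)-H(\cR)$. We also use Choi's theorem: if $\psi$ is maximally entangled, a linear map $\Phi$ is completely positive if and only if $(\Phi\otimes\mathrm{id})(\psi)\ge0$. See \cite{watrous} for these facts.

\subsection{Weyl operators and CSS states}

Fix a nontrivial additive character $\chi$ of $\Fq$. For $b,b'\in\Fq^\nu$, the Weyl operator on $\nu$ qudits is $\sW(b,b')|u\rangle=\chi(b'\cdot u)|u+b\rangle$. Labels add under multiplication, up to a phase. A uniformly random Weyl operator is the completely depolarizing channel. The following standard fact underlies the schemes of \cite{sh2,source,nsum}.

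\begin{prop}\label{prop:css}
Let $\cD\subseteq\Fq^\nu$ be a linear code and $|\cD\rangle=|\cD|^{-1/2}\sum_{u\in\cD}|u\rangle$. Up to a phase, $\sW(b,b')|\cD\rangle$ depends only on $(b+\cD,b'+\cD^\perp)$, and different pairs of cosets give orthogonal states.
\end{prop}

\begin{proof}
The state is supported on $b+\cD$. Up to a constant, its amplitudes are the values of the character $u\mapsto\chi(b'\cdot u)$ of $\cD$. This character is determined by $b'+\cD^\perp$, and distinct characters are orthogonal.
\end{proof}

\section{Notions of QPIR}\label{sec:notions}

\subsection{QPIR from MDS-coded storage}

We use the model of \cite{source}, with the shared randomness made explicit. All systems and alphabets are finite.

\emph{Shared resources.} The servers share a random variable $\Omega$, unknown to the user, and a state on $\cH_1\otimes\dots\otimes\cH_n$ that may depend on $\Omega$. Both are independent of the files and the queries.

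\emph{Query.} To obtain $X^\theta$, the user draws $Q=(Q_1,\dots,Q_n)$ independently of the files and sends $Q_s$ to server $s$.

\emph{Response.} Server $s$ applies a channel from $\cH_s$ to $\cA_s$ chosen according to $(Q_s,Y_s,\Omega)$, and sends $\cA_s$. Put $d_s=\log\dim\cA_s$ and $D=\sum_sd_s$.

\emph{Decoding.} The user estimates $X^\theta$ by a measurement on $\cA=\cA_{[n]}$ chosen according to $(\theta,Q)$.

The \emph{rate} is $L/D$. The \emph{error} $\epsilon$ is the largest, over $\theta$, of the probability of a wrong estimate. The scheme is \emph{$t$-private} if the law of $Q_T$ does not depend on $\theta$ whenever $|T|\le t$. It has \emph{server secrecy} if, given $\theta$ and $Q$, the state of $\cA$ depends on the files only through $X^\theta$.

\subsection{Classes of QPIR}

\begin{defi}
A scheme is a \emph{stabilizer scheme} if $\cH_s=\cA_s$ is a collection of qudits and server $s$ applies $\sW(B_s)$, where $B_s$ is any function of $(Q_s,Y_s,\Omega)$. The shared state is arbitrary.
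\end{defi}

This covers the stabilizer QPIR of \cite{source} induced from any classical scheme.

\begin{defi}
A scheme is \emph{flat} if, for each value of $\Omega$, the shared state is pure and its marginal on any $k$ servers is proportional to a projector. The channels are arbitrary.
\end{defi}

Every marginal of a pure stabilizer state is proportional to a projector. Mixtures of such states are covered through $\Omega$. Hence a flat scheme may use any supply of EPR pairs, GHZ states or stabilizer code states, together with non-Clifford operations.

\begin{defi}
A scheme is \emph{linear dimension-squared} if $Q_s$ specifies a matrix $\mathbf{Q}_s$ over $\Fq$ with at most $2d_s/\log q$ rows, and the channel of server $s$ depends on $Y_s$ only through $\mathbf{Q}_sY_s$.
\end{defi}

This covers the dimension-squared QPIR of \cite{source} induced from any linear PIR scheme.

For $t=1$ and a given code $\cC$, let $C_m^{\mathrm{stab}}$ be the supremum of the limiting rates of sequences of stabilizer schemes with $\epsilon\to0$. Let $C_m^{\mathrm{flat}}$ be the supremum of the rates of flat schemes with $\epsilon=0$. The number of stripes is unrestricted. A superscript $\mathrm{s}$ adds the requirement of server secrecy.

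\section{Main results}\label{sec:main}

Recall $\rho=k/n$, $\tau=(n-k)/k$ and the function $R_m$ from \eqref{eq:R}, which is increasing in $\Gamma$.

\begin{theo}[Converse]\label{thm:conv}
Let $n/2<k<n$, $t=1$ and $m\ge2$. For every linear MDS code,
\[
C_m^{\mathrm{stab}},\ C_m^{\mathrm{flat}}\le R_m(1-\tau^2).
\]
\end{theo}

\begin{theo}[Achievability]\label{thm:ach}
Let $n/2<k<n$, $t=1$ and $m\ge2$, and put
\[
\delta_m=e^{-(1-\rho)m/(2k)}+e^{-(1-\rho)m/8}.
\]
For every GRS code there is a flat stabilizer scheme with zero error, server secrecy and rate $R_m(\Gamma)$, where
\[
\Gamma\ge\max\{1/k,\ 1-\tau^2-\delta_m\}.
\]
\end{theo}

Since $(1-\tau^2)\rho^2=2\rho-1$, the two theorems give the following.

\begin{coro}[Two-term capacity]\label{cor:main}
Fix a GRS code with $n/2<k<n$ and let $t=1$. There is $\lambda<1$ such that each of $C_m^{\mathrm{stab}}$, $C_m^{\mathrm{stab,s}}$, $C_m^{\mathrm{flat}}$ and $C_m^{\mathrm{flat,s}}$ equals
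\[
2(1-\rho)+2(1-\rho)(2\rho-1)\rho^{m-2}\bigl(1+O(\lambda^m)\bigr).
\]
For every $m\ge2$, each of them lies strictly between $2(1-\rho)$ and twice the classical capacity.
\end{coro}

In \cite{source} the storage code is chosen as part of the scheme. Theorem~\ref{thm:conv} holds for every MDS code, so this freedom does not change the corollary. Our last result allows collusion.

\begin{theo}[Converse with collusion]\label{thm:coll}
Let $k+t\le n$, $c=n-k-t+1$ and $\gamma=kt/(kt+c)$. For every linear MDS code, $t$-private linear dimension-squared schemes with vanishing error have limiting rate at most
\[
\frac{2c}{n}\cdot\frac1{1-\gamma^m}.
\]
\end{theo}

When $2c\le n$, the GRS-coded scheme of \cite{source} is in this class and has rate $2c/n$. It is therefore optimal in the class up to the factor $1-\gamma^m$.

\section{Achievability}\label{sec:ach}

In this section $\cC$ is a GRS code and $c=n-k$. Thus $1\le c\le k-1$, $\tau=c/k$ and $1+\tau=1/\rho$.

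\subsection{Three types of boxes}

A \emph{box} takes one symbol of $\Fq$ from each participating server and shows the user the input vector modulo a code, called its \emph{kernel}. We use the following types.
\begin{itemize}
\item In a \emph{full} box all servers participate, and the kernel is $\cC$.
\item In a \emph{fine} box all servers participate, and the kernel is the GRS subcode $\cC'\subset\cC$ given by polynomials of degree less than $c$.
\item In an \emph{$i$-short} box all servers except $i$ participate, and the $i$-th input is $0$. The kernel is $\cC^{(i)}=\{u\in\cC:u_i=0\}$.
\end{itemize}
Every box thus reveals its input modulo $\cC$. By the \emph{kind} of a box we mean one of the $n+2$ labels full, fine, $1$-short, \dots, $n$-short.

\begin{lemm}\label{lem:box}
One full and one fine box, or two $i$-short boxes, can be realized by Weyl operators on a pure stabilizer state with one qudit per participating server. The user learns each input at least modulo its kernel.
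\end{lemm}

\begin{proof}
In the first case apply Proposition~\ref{prop:css} to $\cD=\cC$. The codes $\cC^\perp$ and $\cC'$ differ by a scaling of coordinates, which the servers apply to their second inputs.

In the second case let $\cD$ be $\cC^{(i)}$ with coordinate $i$ deleted, an $[n-1,k-1]$ GRS code. Its dual has dimension $c\le k-1$, so after scaling it is a subcode of $\cD$.
\end{proof}

\subsection{Description of the scheme}

\textbf{Parameters.} Fix an integer $a\ge1$ and put
\[
x_l=\min\{1,(1-1/k)^{a-l}\},\qquad 0\le l\le m.
\]
For a scaling factor $N$, define
\begin{align*}
v_\short(l)&=N\tau^lx_l,\qquad v_\full(l)=N\eta\,\tau^l,\\
v_\fine(l)&=\begin{cases}N\tau^2(1-x_1),&l=0,\\ N\tau^l(1-x_l),&l\ge1,\end{cases}
\end{align*}
where
\begin{equation}\label{eq:eta}
\eta=\frac{\rho^m}{N}\sum_{l=0}^m\binom ml v_\fine(l).
\end{equation}
For $0\le l<m$ and each of the three subscripts, let $w(l)=v(l)+v(l+1)$. Let $y(l)=N\tau^l(x_{l+1}-x_l)\ge0$. Using $c(1+\tau)=n\tau$, one checks
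\begin{align}
c\,w_\full(l)&=n\,v_\full(l+1),\label{eq:id1}\\
c\,(w_\short(l)+y(l))&=n\,v_\short(l+1),\label{eq:id2}\\
c\,(w_\fine(l)-y(l))&=n\,v_\fine(l+1)\quad(l\ge1),\label{eq:id3}\\
k\,w_\fine(0)&=n\,v_\fine(1).\label{eq:id4}
\end{align}
By \eqref{eq:id3}, $y(l)\le w_\fine(l)$ for $l\ge1$. Also $y(l)\le w_\short(l)/(n-1)$, since this is equivalent to $(1-1/k)x_{l+1}\le x_l$.

Let $v=v_\full+v_\fine+v_\short$, so that $v(l)=N(1+\eta)\tau^l$ for $l\ge1$. Put
\begin{align}
U&=\sum_{l=0}^{m-1}\binom{m-1}{l}v(l+1)=N(1+\eta)(1-\rho)\rho^{-m},\label{eq:U}\\
M&=\sum_{l=0}^m\binom ml v(l)\nonumber\\
&=N\bigl[(1+\eta)\rho^{-m}-1+x_0+\tau^2(1-x_1)\bigr],\label{eq:M}
\end{align}
and $\beta=nU/k$. All these numbers are rational multiples of $N$. We choose $N$ so that they are integers and all the divisions below are exact.

\textbf{Layout.} For $J\subseteq[m]\setminus\{\theta\}$, a \emph{fresh $J$-word} is a sum, over $j\in J$, of one encoded stripe of file $j$ that has not been used before. It is a codeword of $\cC$, and it is zero if $J=\emptyset$. For each $J$, with $l=|J|$, we set up the following boxes, which are said to have \emph{background} $J$.

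There are $w_\full(l)$ full boxes, $w_\fine(l)$ fine boxes and $w_\short(l)/(n-1)$ \emph{groups}. A group contains one $i$-short box for each $i\in[n]$. Exactly $y(l)$ of the groups are called \emph{assisted}. If $J\ne\emptyset$, each assisted group gets its own fine box as a \emph{helper}. In each unassisted group, one box is declared \emph{idle}.

The undesired files enter as follows.
\begin{itemize}
\item Each full box, and each fine box that is not a helper, receives a fresh $J$-word.
\item Each group takes $n$ fresh $J$-words $F^1,\dots,F^n$. Let $G=(F^1_1,F^2_2,\dots,F^n_n)$. The $i$-short box of the group receives $F^i-G$, whose $i$-th coordinate is zero. The helper, if there is one, receives $G$.
\end{itemize}
Coordinate $s$ of each of these vectors is a linear function of $Y_s$.

The desired file enters through \emph{active} servers. An active server adds one symbol of $Y_s^\theta$ to its input. Idle boxes and helpers have no active server. Fine boxes with empty background have $k$ active servers, and all other boxes have $c$. For each background and kind, we use all possible active sets equally often. We also use all choices of the idle box equally often.

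By \eqref{eq:id1}--\eqref{eq:id4}, for background $J$ each server is active in $v_\full(l+1)$ full boxes and $v_\fine(l+1)$ fine boxes. It is active in $v_\short(l+1)/(n-1)$ short boxes of each kind in which it participates. In total it is active $U$ times.

To choose the desired symbols, let $e$ run through $0,\dots,k\beta-1$, and assign stripe $\lfloor e/k\rfloor+1$ to server $(e\bmod n)+1$. Each server gets $U$ distinct stripes, one for each box in which it is active. Each stripe goes to $k$ distinct servers.

There are enough fresh stripes. Indeed, a file $j\ne\theta$ uses at most
\[
\frac n{n-1}\sum_{J\ni j}\bigl(v(|J|)+v(|J|+1)\bigr)=\frac{nU}{n-1}\le\beta
\]
of them.

The number of boxes of each kind does not depend on $\theta$. By \eqref{eq:eta}, there are as many full boxes as fine boxes. Each server participates in $M$ boxes.

\begin{prot}\label{prot}
The user wants $X^\theta$.
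\begin{enumerate}
\item \textbf{Entanglement.} The boxes are paired in a fixed way and realized by Lemma~\ref{lem:box}. The servers also share a uniform vector $\Omega\in\Fq^{nM}$.
\item \textbf{Query.} The user assigns the boxes of the layout to the physical boxes by an independent uniform permutation for each kind. The user draws independent uniform $S_1,\dots,S_m\in GL_\beta(\Fq)$ and applies the layout to the files $S_jX^j$. This defines a matrix $\mathbf{Q}_s$ with $M$ rows, such that $\mathbf{Q}_sY_s$ lists the inputs of server $s$.

Let $\cN\subseteq\Fq^{nM}$ be spanned by the kernels of all boxes and by all input vectors that can arise when $X^\theta=0$. The user draws a uniform surjective linear map $\Phi:\Fq^{nM}\to\cN$. Let $\Phi_s$ be its $M$ rows that belong to server $s$. The query is $Q_s=(\mathbf{Q}_s,\Phi_s)$.
\item \textbf{Response.} Server $s$ enters $\mathbf{Q}_sY_s+\Phi_s\Omega$ into its boxes and sends its $M/2$ qudits.
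\item \textbf{Retrieval.} The user measures the syndromes and decodes as in Lemma~\ref{lem:correct}.
\end{enumerate}
\end{prot}

\subsection{Properties of the scheme}

\begin{lemm}\label{lem:correct}
Protocol~\ref{prot} has zero error and server secrecy.
\end{lemm}

\begin{proof}
First ignore the mask $\Phi\Omega$. A fine box with empty background reveals a vector with a known support of size $k$ modulo $\cC'$. The minimum distance of $\cC'$ is $k+1$, so the vector is determined. Every full box, and every other fine box that is not a helper, reveals its $c$ desired symbols modulo $\cC$, which determines them.

In a group, the user knows $G$ modulo $\cC$. If $J=\emptyset$, then $G=0$. Otherwise the helper gives $G$, or the idle box gives $F^i-G\equiv-G$. Adding $G$ to the output of any other box of the group leaves its $c$ desired symbols modulo $\cC$, which again determines them. The user thus has $k$ coordinates of every encoded stripe of $S_\theta X^\theta$, and recovers $X^\theta$.

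This decoder is a linear function of the input vector. It vanishes on the kernels and on the inputs that arise when $X^\theta=0$. Hence it vanishes on $\cN$, and the mask does not affect it.

Finally, given the queries and all files, the masked input vector is uniform on a coset of $\cN$ that depends only on $X^\theta$. The state sent to the user is a function of this vector, which proves server secrecy.
\end{proof}

\begin{lemm}
Protocol~\ref{prot} is $1$-private.
\end{lemm}

\begin{proof}
Fix $s$ and consider $\mathbf{Q}_s$ before the permutations and the $S_j$ are applied. Split each row into $m$ blocks, one per file. The \emph{pattern} of a row is the set of files whose block is nonzero. It is $J\cup\{\theta\}$ if the server is active in that box, and $J$ otherwise.

Since $w(l)-v(l+1)=v(l)$ for each type, every pattern $I\subseteq[m]$ occurs in $v_\full(|I|)$ full rows and $v_\fine(|I|)$ fine rows. It also occurs in $v_\short(|I|)/(n-1)$ rows of each short kind $i\ne s$. These counts do not depend on $\theta$.

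For each file $j$, the nonzero $j$-blocks are linearly independent. For $j=\theta$ they are distinct unit vectors. For $j\ne\theta$, a box outside the groups and their helpers contributes a unit vector of its own. A group has $n$ unit vectors $e_1,\dots,e_n$ of its own. It contributes $e_i-e_s$ for $i\ne s$, and its helper, if any, contributes $e_s$. These vectors are independent.

Any two matrices with these counts and this independence property differ by a permutation of rows within kinds and a change of basis in each file. After randomization, $\mathbf{Q}_s$ is therefore uniform on an orbit that does not depend on $\theta$.

It remains to consider $\Phi_s$. Every kernel is nonzero at each participating server, because $c\ge1$ and $k\ge2$. So $\cN$ projects onto all $M$ coordinates of server $s$, and $\Phi_s$ has full row rank. Given the other choices of the user, its law is invariant under right multiplication by $GL_{nM}(\Fq)$. Hence it is uniform among matrices of full row rank, independently of $\theta$ and $\mathbf{Q}_s$.
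\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
The protocol applies Weyl operators to a pure stabilizer state, so it is both a stabilizer scheme and a flat scheme. It retrieves $nU$ symbols from $nM/2$ qudits. By \eqref{eq:U} and \eqref{eq:M}, its rate is $2U/M=R_m(\Gamma)$ with
\[
\Gamma=\frac{1-x_0-\tau^2(1-x_1)}{1+\eta}.
\]
For $a=1$ we have $x_1=1$ and $\eta=0$, so $\Gamma=1/k$.

In general the numerator lies in $[0,1]$, so $\Gamma\ge1-\tau^2-x_0-\eta$. Take $a=\lceil(1-\rho)m/2\rceil$. Then $x_0\le e^{-a/k}\le e^{-(1-\rho)m/(2k)}$. Moreover $v_\fine(l)\le N\tau^l$, and $v_\fine(l)=0$ for $l\ge a$. By \eqref{eq:eta} and the Chernoff bound,
\[
\eta\le\sum_{l<a}\binom ml(1-\rho)^l\rho^{m-l}\le e^{-(1-\rho)m/8}.
\]
The better of the two choices of $a$ proves the theorem.
\end{proof}

\begin{exam}
Let $(n,k,m)=(3,2,2)$, $a=1$ and $N=16$. Only short boxes occur, and each pair of them uses one maximally entangled pair. There are $8$ assisted groups with empty background, giving $3$ symbols each. There are $6$ unassisted groups with nonempty background, giving $2$ symbols each. The user obtains $36$ symbols from $42$ qudits. The rate is $6/7$, compared with $2/3$ in \cite{source}.
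\end{exam}

\section{Converse}\label{sec:converse-head}\label{sec:conv}

Let $\Lambda_j=(X^1,\dots,X^j,Q,\Omega)$ for $0\le j\le m$. We may assume $\epsilon\le1/2$. Put $L_\epsilon=(1-\epsilon)L-h_2(\epsilon)$. When $\theta=j$, Fano's inequality and data processing give
\begin{equation}\label{eq:fano}
I(X^j;\cA|\Lambda_{j-1})\ge L_\epsilon .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:conv}}

An expression such as $\cA_S\cH_{\bar S}$ refers to the state in which only the servers in $S$ have acted. We use two observations throughout.
\begin{itemize}
\item[(P)] Given $Q$, the joint state of $X$, $\Omega$ and $\cA_s\cH_{\bar s}$ depends only on $Q_s$. By privacy, its entropies conditioned on $Q$ do not depend on $\theta$.
\item[(I)] Given $\Lambda_j$, any $k$ of the $Y_s$ are independent.
\end{itemize}
Define
\[
\Xi=\sum_{s=1}^nH(\cA_s|\cH_{\bar s}\Lambda_1),\qquad \sigma=1+\rho+\dots+\rho^{m-2}.
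\]
The theorem follows from two propositions.

\begin{prop}\label{prop:interf}
Every $1$-private scheme satisfies $L_\epsilon\le D-(2\rho-1)\Xi$.
\end{prop}

\begin{prop}\label{prop:rec}
Every $1$-private stabilizer scheme, and every $1$-private flat scheme with zero error, satisfies $\Xi\ge\sigma L_\epsilon-D$.
\end{prop}

Together they give $(1+(2\rho-1)\sigma)L_\epsilon\le2\rho D$. Since $(1-\rho)\sigma=1-\rho^{m-1}$, this is
\[
\frac{L_\epsilon}{D}\le\frac{2}{\sigma+\rho^{m-2}}=R_m(1-\tau^2).
\]
As $L\ge1$, we have $L_\epsilon/L\to1$ when $\epsilon\to0$, and Theorem~\ref{thm:conv} follows.

\begin{proof}[Proof of Proposition~\ref{prop:interf}]
Let $\theta=1$. By \eqref{eq:fano}, $L_\epsilon\le D-H(\cA|\Lambda_1)$. Let $g(i)$ be the average of $H(\cA_S|\Lambda_1)$ over all sets $S$ of size $i$. Averaging the Araki--Lieb inequality gives $H(\cA|\Lambda_1)\ge g(k)-g(n-k)$.

Let $|S|\le k-1$ and $s\notin S$. By (I), given $\Lambda_1$, the state of $\cA_s\cA_S$ is obtained from that of $\cA_s\cH_{\bar s}$ by a channel on $\cH_{\bar s}$. Hence
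\[
H(\cA_s|\cA_S\Lambda_1)\ge H(\cA_s|\cH_{\bar s}\Lambda_1).
\]
Averaging yields $g(i+1)-g(i)\ge\Xi/n$ for $i\le k-1$. Summing over $i=n-k,\dots,k-1$ gives $H(\cA|\Lambda_1)\ge(2\rho-1)\Xi$.
\end{proof}

For Proposition~\ref{prop:rec}, it suffices to find numbers $p_s(j)\ge0$, independent of $\theta$, such that
\begin{align}
H(\cA_s|\cH_{\bar s}\Lambda_1)&\ge p_s(1)-d_s,\label{eq:pot1}\\
L_\epsilon&\le\sum_{s=1}^np_s(j-1)-\sum_{s\in K}p_s(j)\label{eq:pot2}
\end{align}
for all $s$, all $j\in[m]$ and all $K$ with $|K|=k$. Indeed, put $P_j=\sum_sp_s(j)$. Averaging \eqref{eq:pot2} over $K$ gives $P_{j-1}\ge L_\epsilon+\rho P_j$. Iterating from $P_m\ge0$ gives $P_1\ge\sigma L_\epsilon$, and \eqref{eq:pot1} gives $\Xi\ge P_1-D$. We now choose $p_s(j)$ for each class.

\subsection{Stabilizer schemes}

Let $p_s(j)=H(B_s|\Lambda_j)$, which is independent of $\theta$ by privacy. Let $\theta=j$ and $B=(B_1,\dots,B_n)$. Given $\Omega$, the state of $\cA$ is determined by $B$. So \eqref{eq:fano} and (I) give, as in \cite{bu},
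\begin{align*}
L_\epsilon&\le H(B|\Lambda_{j-1})-H(B|\Lambda_j)\\
&\le\sum_sH(B_s|\Lambda_{j-1})-\sum_{s\in K}H(B_s|\Lambda_j).
\end{align*}
This is \eqref{eq:pot2}. For \eqref{eq:pot1}, apply the next lemma for each value of $\Lambda_1$. It is a form of the entanglement-assisted capacity of a Pauli channel \cite{bsst}.

\begin{lemm}
Let $\sW(B)$, with a random label $B$, be applied to the part $\cA$ of a fixed state on $\cA\cR$, and let $d=\log\dim\cA$. The averaged state satisfies $H(\cA|\cR)\ge H(B)-d$.
\end{lemm}

\begin{proof}
Apply $\sW(B')$ as well, where $B'$ is an independent uniform label, and call the result $\cA'$. Without knowledge of $B'$, the system $\cA'$ is maximally mixed and independent of $\cR$. Thus $I(B';\cA'\cR)=d-H(\cA|\cR)$. The final state depends on $(B,B')$ only through $B+B'$. Hence $I(B';\cA'\cR)\le I(B';B+B')=2d-H(B)$.
\end{proof}

\subsection{Flat schemes}

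The main step is an inequality for two parties who may know the same input.

\begin{lemm}\label{lem:cut}
Let $\psi$ be a pure state on $\cH'\otimes\cH''$ whose nonzero Schmidt coefficients are equal. Let $X$ be a random variable, and let $W$ be a function of $X$ that is uniform on $2^L$ values. For each value $x$, let $\Phi'_x:\cH'\to\cA'$ and $\Phi''_x:\cH''\to\cA''$ be channels. If $W$ can be read without error from $(\Phi'_X\otimes\Phi''_X)(\psi)$, then
\[
L\le I(W;\cA'\cH'')+I(X;\cH'\cA'').
\]
\end{lemm}

\begin{proof}
Restrict $\cH'$ and $\cH''$ to the supports of the marginals, so that $\psi$ is maximally entangled of rank $r$. Write $\kk V=(V\otimes I)|\psi\rangle$ for operators $V:\cH'\to\cA'$, and $\kk U=(I\otimes U)|\psi\rangle$ for $U:\cH''\to\cA''$. These correspondences are linear bijections. They are isometries for the norm $\|V\|^2=r^{-1}\Tr V^\dagger V$.

Let $V_{x,i}$ and $U_{x,j}$ be Kraus operators of $\Phi'_x$ and $\Phi''_x$. Define the states
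\begin{align*}
\mu_w&=\E\Bigl[\sum_i\kk{V_{X,i}}\bb{V_{X,i}}\Bigm|W=w\Bigr],&\mu&=\E\mu_W,\\
\nu_x&=\sum_j\kk{U_{x,j}}\bb{U_{x,j}},&\nu&=\E\nu_X.
\end{align*}
For $z\in\mathbb{C}$, with $w$ the value of $W$ at $x$, define operators $V_{x,i}(z)$ and $U_{x,j}(z)$ by
\begin{align*}
\kk{V_{x,i}(z)}&=\mu^z\mu_w^{-z}\kk{V_{x,i}},\\
\kk{U_{x,j}(z)}&=\nu^z\nu_x^{-z}\kk{U_{x,j}}.
\end{align*}
Powers and logarithms are taken on the supports, and we consider only values $x$ of positive probability. At $z=0$ we recover the Kraus operators. Put
\begin{align*}
|\Psi_{x,i,j}(z)\rangle&=(V_{x,i}(z)\otimes U_{x,j}(z))|\psi\rangle,\\
f(z)&=\E\sum_{i,j}\langle\Psi_{X,i,j}(0)|\Psi_{X,i,j}(z)\rangle.
\end{align*}
The function $f$ is a finite linear combination of exponentials $e^{\xi z}$ with real $\xi$. It is therefore entire and bounded on vertical strips.

\emph{At $z=0$.} Clearly $f(0)=1$. The product rule and $\sum_iV_{x,i}^\dagger V_{x,i}=\sum_jU_{x,j}^\dagger U_{x,j}=I$ give
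\begin{align}
f'(0)&=\E\Tr\mu_W(\ln\mu-\ln\mu_W)+\E\Tr\nu_X(\ln\nu-\ln\nu_X)\nonumber\\
&=-(\ln2)\bigl[I(W;\cA'\cH'')+I(X;\cH'\cA'')\bigr].\label{eq:deriv}
\end{align}

\emph{On $\operatorname{Re}z=0$.} Let $F_x=\sum_iV_{x,i}^\dagger V_{x,i}(z)$ and $G_x=\sum_jU_{x,j}^\dagger U_{x,j}(z)$. The block row $(V_{x,i}^\dagger)_i$ is a contraction, and imaginary powers preserve norms on the supports. Hence
\[
\|F_x\|^2\le\sum_i\|V_{x,i}(z)\|^2=1,
\]
and likewise $\|G_x\|\le1$. Since $\psi$ is maximally entangled, $f(z)=r^{-1}\E\Tr F_XG_X^\top$. The Cauchy--Schwarz inequality gives $|f(z)|\le1$.

\emph{On $\operatorname{Re}z=1/2$.} Zero error provides mutually orthogonal projectors $\Pi_w$ with $\Pi_w|\Psi_{x,i,j}(0)\rangle=|\Psi_{x,i,j}(0)\rangle$. By Cauchy--Schwarz,
\begin{equation}\label{eq:half}
|f(z)|^2\le\E\sum_{i,j}\langle\Psi_{X,i,j}(z)|\Pi_W|\Psi_{X,i,j}(z)\rangle.
\end{equation}
On this line $\nu_x^{-z}\nu_x\nu_x^{-\bar z}$ is a projector. So for every $x$,
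\[
\sum_j\kk{U_{x,j}(z)}\bb{U_{x,j}(z)}\le\nu^z\nu^{\bar z}=\nu.
\]
In the same way, for every $w$,
\[
\E\Bigl[\sum_i\kk{V_{X,i}(z)}\bb{V_{X,i}(z)}\Bigm|W=w\Bigr]\le\mu.
\]
By Choi's theorem, the two maps with these Choi operators are dominated in the completely positive order by $\bar\Phi''=\E\Phi''_X$ and $\bar\Phi'=\E\Phi'_X$, respectively. In \eqref{eq:half}, first replace the second map by $\bar\Phi''$ for each $x$. Then average over $x$ given $W=w$ and replace the first map by $\bar\Phi'$. This yields
\[
|f(z)|^2\le2^{-L}\sum_w\Tr\bigl[\Pi_w(\bar\Phi'\otimes\bar\Phi'')(\psi)\bigr]\le2^{-L}.
\]

The function $2^{Lz}f(z)$ is bounded on the strip $0\le\operatorname{Re}z\le1/2$ and has modulus at most $1$ on its boundary. By Hadamard's three-lines theorem, its modulus is at most $1$ throughout. It equals $1$ at $z=0$, so the real part of its derivative there is not positive. Thus $L\ln2+f'(0)\le0$, and \eqref{eq:deriv} completes the proof.
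\end{proof}

Now consider a flat scheme with zero error, so that $L_\epsilon=L$. Let
\[
p_s(j)=I(X;\cA_s\cH_{\bar s}|\Lambda_j),
\]
which is independent of $\theta$ by (P). We have
\[
H(\cA_s|\cH_{\bar s}\Lambda_1)=p_s(1)+H(\cA_s|\cH_{\bar s}\Lambda_m)\ge p_s(1)-d_s,
\]
where the equality uses that $\cH_{\bar s}$ is independent of the files given $\Omega$. This is \eqref{eq:pot1}. For \eqref{eq:pot2} we need one more fact.

\begin{lemm}\label{lem:sub}
If $|S|\le k$ and $Z$ is $X^j$ or $X$, then
\[
I(Z;\cA_S\cH_{\bar S}|\Lambda_{j-1})\le\sum_{s\in S}I(Z;\cA_s\cH_{\bar s}|\Lambda_{j-1}).
\]
\end{lemm}

\begin{proof}
Fix a value of $\Lambda_{j-1}$, and let $Z_s$ be $Y_s^j$ or $Y_s$ accordingly. The state of $\cA_S\cH_{\bar S}$ depends on $Z$ only through $Z_S$. The chain rule and (I) bound the left side by
\[
\sum_{s\in S}I(Z_s;\cA_S\cH_{\bar S}Y_{S\setminus\{s\}}).
\]
In the term for $s$, the systems $\cA_{S\setminus\{s\}}$ are produced from $\cH_{S\setminus\{s\}}$ and $Y_{S\setminus\{s\}}$. So this term is at most $I(Z_s;\cA_s\cH_{\bar s}Y_{S\setminus\{s\}})$. By (I), $Y_{S\setminus\{s\}}$ is independent of the other systems in this expression and can be dropped. What remains equals $I(Z;\cA_s\cH_{\bar s})$.
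\end{proof}

Let $\theta=j$ and $|K|=k$. For each value of $\Lambda_{j-1}$, apply Lemma~\ref{lem:cut} with $\cH'=\cH_K$, $\cH''=\cH_{\bar K}$ and $W=X^j$. Averaging gives
\[
L\le I(X^j;\cA_K\cH_{\bar K}|\Lambda_{j-1})+I(X;\cH_K\cA_{\bar K}|\Lambda_{j-1}).
\]
Since $|\bar K|=n-k\le k$, Lemma~\ref{lem:sub} applies to both terms. By the chain rule, $I(X^j;\cA_s\cH_{\bar s}|\Lambda_{j-1})=p_s(j-1)-p_s(j)$. Therefore
\[
L\le\sum_{s\in K}\bigl(p_s(j-1)-p_s(j)\bigr)+\sum_{s\notin K}p_s(j-1),
\]
which is \eqref{eq:pot2}. This completes the proof of Proposition~\ref{prop:rec}.

\subsection{Proof of Theorem~\ref{thm:coll}}

Let $R_s^{(j)}$ be the row space of $\mathbf{Q}_s$ after the columns of files $1,\dots,j$ are deleted. For $i\le t$, let $F_j(i)$ be the expected dimension of $\sum_{s\in T}R_s^{(j)}$, where $T$ is a uniform set of $i$ servers. By $t$-privacy it does not depend on $\theta$. Dimension is submodular, so $F_j(i)$ is concave in $i$. As $F_j(0)=0$, we get
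\begin{equation}\label{eq:conc}
F_j(t)-F_j(t-1)\le F_j(t)/t.
\end{equation}

Let $\theta=j$, fix $\Lambda_{j-1}$, and write $R_s=R_s^{(j-1)}$. Let $E$ be the coordinate subspace of file $j$. The vectors $\mathbf{Q}_sY_s$ reveal the space of linear functionals $\mathcal{O}=\sum_sR_s\otimes g_s$ of the remaining files. Their mutual information with $X^j$ is $\log q$ times $\dim(\mathcal{O}\cap(E\otimes\Fq^k))$.

Partition the servers into sets $K$, $T_0$ and $S$ of sizes $k$, $t-1$ and $c$. Put $R_0=\sum_{s\in T_0}R_s$ and
\[
\mathcal{U}=\bigoplus_{i\in K}(R_0+R_i)\otimes g_i.
\]
The $g_i$ with $i\in K$ form a basis of $\Fq^k$. Hence $\mathcal{U}$ contains $R_0\otimes\Fq^k$, and it contains $R_s\otimes g_s$ for all $s\in K\cup T_0$. Adding $R_s\otimes g_s$ for $s\in S$ raises its dimension by at most $\dim(R_0+R_s)-\dim R_0$. It follows that
\begin{multline*}
\dim\bigl(\mathcal{O}\cap(E\otimes\Fq^k)\bigr)\le\sum_{i\in K}\dim\bigl((R_0+R_i)\cap E\bigr)\\
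+\sum_{s\in S}\bigl(\dim(R_0+R_s)-\dim R_0\bigr).
\end{multline*}
The number $\dim((R_0+R_i)\cap E)$ is the drop in $\dim(R_0+R_i)$ when file $j$ is deleted. Average over the partition and over $\Lambda_{j-1}$. With \eqref{eq:fano} and \eqref{eq:conc}, this gives
\[
\frac{L_\epsilon}{\log q}\le k\bigl(F_{j-1}(t)-F_j(t)\bigr)+\frac ct F_{j-1}(t).
\]
Equivalently,
\[
F_{j-1}(t)\ge\gamma F_j(t)+(1-\gamma)\frac{tL_\epsilon}{c\log q}.
\]
Since $F_m(t)=0$, iteration yields $F_0(t)\log q\ge(1-\gamma^m)\,tL_\epsilon/c$. The bound on the number of rows gives $F_0(t)\log q\le2tD/n$. Hence $L_\epsilon/D\le(2c/n)/(1-\gamma^m)$, and the theorem follows as $\epsilon\to0$. \hfill$\square$

\section{Conclusion}\label{sec:concl}

For non-colluding servers and GRS storage of rate $\rho\in(1/2,1)$, we have found the term of order $\rho^m$ in the capacity of stabilizer QPIR. It is a fraction $1-\tau^2$ of what doubling the classical capacity would give. Server secrecy does not reduce this term. At zero error, arbitrary local operations on stabilizer states do not increase it.

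Three problems remain open. The first is the exact capacity at a fixed $m$, since our two bounds agree only up to $\delta_m$ in the coefficient $\Gamma$.

The second is whether Theorem~\ref{thm:conv} holds for all QPIR schemes. Proposition~\ref{prop:interf} does, but our proof of Lemma~\ref{lem:cut} uses flatness on one boundary line and zero error on the other. A scheme with a larger second term would need operations other than Weyl operators, together with either a non-flat state or a nonzero error.

The third is the second term under collusion, for which Theorem~\ref{thm:coll} gives only an upper bound for linear answers.

\end{document}
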